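# Order-Optimal Privacy for Gaussian Inputs and Parameters of Stable Linear Systems over an Infinite Horizon

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how much the output of a linear system must be distorted to hide both its input distribution and its parameters from an observer who never stops recording. We consider all stable systems of order $n$ in steady state, with Gaussian inputs, a fixed number of outputs and a nonsingular output spectrum. Two systems are adjacent if their outputs are within 2-Wasserstein distance $c$ per time step. For $0\le\varepsilon\le1$ and $0<\delta\le1/2$, the least worst-case mean-square distortion under $(\varepsilon,\delta)$-differential privacy is of order $nc^2\varepsilon^{-2}\log^2(1+\varepsilon/\delta)$, read as $nc^2/\delta^2$ at $\varepsilon=0$. No bound on the gain or the stability margin is needed. For $\delta=0$, the worst-case distortion is infinite. Our mechanism uses the model and future outputs. No fixed look-ahead suffices, but a causal mechanism attains the same order under an adapted Wasserstein adjacency. On compact parameter sets, the upper bounds are attained without knowledge of the model.

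## I. Introduction

A sensor in a networked control system may report for years. From a long enough record, the receiver can identify the mean and the spectrum of the signal to any accuracy. These reveal the statistics of the input, such as the occupancy of a building, and the dynamics of the plant, such as its ventilation rate. White measurement noise only postpones the identification. It is therefore natural to ask whether this information can be protected permanently at a finite cost in accuracy, and what the least cost is.

### A. Literature Review

Differential privacy [1] was developed for deterministic inputs of dynamical systems in [2], [3]. Liu, Kawano and Cao [4] proposed to protect the *distribution* of a Gaussian input, with adjacency measured by the Wasserstein distance. They gave a sufficient Gaussian noise level for $(0,\delta)$ privacy of a known plant on a finite horizon, and named the protection of system parameters as future work. When two inputs differ persistently, their noise variance grows at least linearly with the horizon. Related calibrations are known for Pufferfish privacy [5], [6] and for statistics of Markov processes [7].

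Another approach filters the signal. Nekouei, Sandberg, Skoglund and Johansson [8] draw a substitute model and transform the measurements to follow it. Their filter knows the true model, which lies in a finite set, and privacy is measured by mutual information. We use their architecture. Spectral differential privacy [9] perturbs a power spectral density and gives a horizon-independent guarantee with a streaming implementation. Wu and Dvorkin [10] release power grid models by perturbing physical parameters.

To our knowledge, however, no finite distortion bound was known for the class of all stable systems of a given order. This class is unbounded, and even its bounded parts contain infinitely many well-separated models. Upper bounds based on packing numbers, as in [11], therefore give nothing.

### B. Contribution

Write
$$L=L(\varepsilon,\delta)=\varepsilon^{-1}\log(1+\varepsilon/\delta),\qquad L(0,\delta)=1/\delta .$$
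Let $0\le\varepsilon\le1$ and $0<\delta\le1/2$. For stable Gaussian systems of order $n$ in steady state, with nonsingular spectrum and a fixed number of outputs, we prove three results.

1. The optimal worst-case distortion on the infinite horizon is of order $nc^2L^2$. The lower bound covers nonlinear and noncausal mechanisms that know the model. With $\delta=0$, the optimum is infinite.
2. Under Wasserstein adjacency, every private mechanism with a fixed look-ahead has unbounded distortion. Under an adapted Wasserstein adjacency, a causal mechanism attains the optimal order.
3. On a compact parameter set, the mechanism need not know the model, and the distortion bound does not depend on the set.

Two lemmas give the upper bounds. The first shows that the difference of two models of order $n$ behaves like an $O(n)$-sparse vector in a wavelet basis. The second privately releases a point of any set with this property, bounded or not.

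### C. Organization

Section II formulates the problem, and Section III states the results. Section IV returns to the building example, and Section V concludes. The appendices contain the proofs.

### D. Notation

We write $|\cdot|_p$ for $\ell_p$ norms, $|\cdot|_F$ for the Frobenius norm, $\mathrm{TV}$ for total variation, and $\mathcal W_2$ for the 2-Wasserstein distance. Functions of $z=e^{i\omega}$ are identified with functions of $\omega$. The circle carries Lebesgue measure of total mass one, and $|J|$ is the measure of a set $J$. For a matrix function $F$, $\|F\|_2$ and $\|F\|_\infty$ are the $L^2$ and supremum norms of $|F|_F$. For a signal $e$, $Fe$ is the filtered signal, with $z$ the unit delay.

The orthonormal Haar basis consists of the constant $1$ and one function $h_I$ for each dyadic interval $I\subset[0,2\pi)$. It takes the values $\pm|I|^{-1/2}$ on the two halves of $I$ and vanishes elsewhere. The symbol $\kappa$ denotes an absolute constant, and $\kappa_q$ a constant depending only on $q$. Their values may change between occurrences.

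## II. Problem Formulation

### A. A Motivating Example

In [4], [8], the $\mathrm{CO}_2$ level of a room follows a first-order model. With $N$ occupants, the version in [4] is
$$x(t+1)=ax(t)+bu(t),\quad y(t)=x(t),\quad u(t)\sim\mathcal N(\bar m+Nm_0,\,N\Sigma_0).\tag{1}$$
We wish to protect the ventilation parameter $a$ as well as $N$.

The fluctuation of $y$ has the law of white noise filtered by a multiple of
$$\phi_a(z)=\frac{\sqrt{1-a^2}}{1-az},\qquad\|\phi_a\|_2=1.$$
Adding noise to $a$ produces an error proportional to the amplitude of this fluctuation, which has no a priori bound. Moreover, as $a\uparrow1$, the functions $\phi_a$ pass through infinitely many nearly orthogonal directions. Even this example thus behaves like an infinite-dimensional problem.

### B. System Description

Let $n,q\ge1$, and consider
$$x(t+1)=Ax(t)+Bu(t),\qquad y(t)=Cx(t)+Du(t),\qquad t\in\mathbb Z,\tag{2}$$
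with $x(t)\in\mathbb R^n$ and $y(t)\in\mathbb R^q$. The inputs are independent $\mathcal N(m_u,\Sigma_u)$ vectors of any dimension. Colored inputs with rational spectra are covered by enlarging the state.

We assume that $A$ is Schur stable and that the system is in steady state. With $G(z)=D+zC(I-zA)^{-1}B$, the output has mean $m=G(1)m_u$ and spectral density $S=G\Sigma_uG^*$. We assume $S\succ0$ on the unit circle, without any quantitative bound. The pair $\theta=(m,S)$ is the *model*, and $\Theta_n$ is the set of all such models.

We use two kinds of factors $F$ with $FF^*=S$. One is the Hermitian square root $S^{1/2}$. The other is a *minimum-phase factor*: a real rational $q\times q$ matrix $H$ such that $H$ and $H^{-1}$ have no poles in $|z|\le1$. Such a factor exists, has McMillan degree at most $n$, and is unique up to a constant orthogonal matrix on the right [12]. For both kinds, $e=F^{-1}(y-m)$ is real standard Gaussian white noise.

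A *mechanism* generates the released signal
$$y_v(t)=y(t)+v(t),\qquad t\ge0,$$
from $y$, $\theta$ and an independent random seed. It has *look-ahead* $d$ if $y_v(t)$ uses $y(s)$ only for $s\le t+d$, and it is *causal* if $d=0$. It is *model-free* if it uses only the seed and the samples $y(s)$, $s\ge0$. Its distortion is
$$\mathcal D(\theta)=\limsup_{T\to\infty}\frac1T\sum_{t=0}^{T-1}\mathbb E_\theta|v(t)|_2^2 .$$

### C. Definition of Differential Privacy

Let $\overline{\mathcal W}(\theta,\theta')$ be the infimum of $(\mathbb E|y(0)-y'(0)|_2^2)^{1/2}$ over jointly stationary couplings of the two outputs. It equals the limit of $T^{-1/2}$ times the $\mathcal W_2$ distance between records of length $T$ [13]. We also define
$$\overline{\mathcal W}_{\rm a}(\theta,\theta')^2=|m-m'|_2^2+\min_{H,H'}\|H-H'\|_2^2,$$
where the minimum is over minimum-phase factors. This distance couples the outputs through their innovations, so $\overline{\mathcal W}\le\overline{\mathcal W}_{\rm a}$. It is a stationary counterpart of the adapted Wasserstein distance between Gaussian laws [14], [15].

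**Definition 2.1.** For $c>0$, $\mathrm{Adj}^c$ is the set of pairs of models with $\overline{\mathcal W}\le c$. Its subset $\mathrm{Adj}^c_{\rm a}$ consists of the pairs with $\overline{\mathcal W}_{\rm a}\le c$.

**Remark 2.2.** For a common plant, coupling the inputs gives
$$\overline{\mathcal W}\le\|G\|_{H_\infty}\mathcal W_2(\mathbb P_{u(0)},\mathbb P_{u'(0)}).$$
Hence $\mathrm{Adj}^c$ covers the input changes of [4] when they recur at every step. For two plants with a common standard white input, $\overline{\mathcal W}\le\|G-G'\|_2$. Hence it also covers parameter changes that are small in the $H_2$ norm.

**Definition 2.3.** A mechanism is $(\varepsilon,\delta)$-*differentially private* for an adjacency relation if
$$\mathbb P_\theta\big((y_v(t))_{t\ge0}\in\mathcal S\big)\le e^\varepsilon\,\mathbb P_{\theta'}\big((y_v(t))_{t\ge0}\in\mathcal S\big)+\delta$$
for all adjacent $\theta,\theta'$ and all measurable sets $\mathcal S$ of infinite sequences.

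Noise that is independent of the signal and of the model cannot meet this definition with finite power $\mathcal D$ and $\delta<1$. To see this, compare white outputs with standard deviations $s$ and $s+c$. The empirical power of $y_v$ exceeds $s^2+sc$ with limiting probability at most $\mathcal D/(sc)$ in the first case, and with limiting probability one in the second. For large $s$, privacy fails.

**Problem 2.4.** What is the least value of $\sup_{\theta\in\Theta_n}\mathcal D(\theta)$ among private mechanisms, and what must a mechanism know to attain it?

## III. Differential Privacy with Output Filtering

Following [8], we draw one substitute pair $(\tilde m,\tilde F)$, independently of $y$, and release
$$y_v=\tilde m+\tilde FF^{-1}(y-m).\tag{3}$$
The task is to make this draw both private and accurate.

Let $\mathbf a(m,F)\in\ell_2$ list the entries of $m$ and the Haar coefficients of the real and imaginary parts of the entries of $F$. By Parseval's identity,
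$$|\mathbf a(m,F)-\mathbf a(m',F')|_2^2=|m-m'|_2^2+\|F-F'\|_2^2 .$$
The first lemma expresses the system order in these coordinates.

**Lemma 3.1.** Let $\theta,\theta'\in\Theta_n$, and let $F,F'$ be both square roots or both minimum-phase factors. Then $\mathbf a=\mathbf a(m,F)$ and $\mathbf a'=\mathbf a(m',F')$ satisfy
$$|\mathbf a-\mathbf a'|_1\le\kappa_q\sqrt n\,|\mathbf a-\mathbf a'|_2 .$$
For square roots, moreover, $\overline{\mathcal W}(\theta,\theta')\le|\mathbf a-\mathbf a'|_2\le2\overline{\mathcal W}(\theta,\theta')$.

*Proof.* See Appendix I. ∎

For rational factors, this is a Haar form of Pekarskii's inequality [16], which we prove by Dyn'kin's method [17]. The square roots required by the Wasserstein distance are not rational and need a further argument.

The second lemma converts this inequality into a private release.

**Lemma 3.2.** Let $s\ge1$, and let $\mathcal K\subset\ell_2$ satisfy $|\mathbf a-\mathbf a'|_1\le\sqrt s\,|\mathbf a-\mathbf a'|_2$ for all $\mathbf a,\mathbf a'\in\mathcal K$. Let $c>0$, $0\le\varepsilon\le1$ and $0<\delta\le1/2$. There is a randomized map $\mathbf a\mapsto\tilde{\mathbf a}$ from $\mathcal K$ to $\mathcal K$ that is $(\varepsilon,\delta)$-differentially private for pairs with $|\mathbf a-\mathbf a'|_2\le c$ and satisfies
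$$\mathbb E|\tilde{\mathbf a}-\mathbf a|_2^2\le\kappa sc^2L^2\qquad\text{for all }\mathbf a\in\mathcal K.$$

*Proof.* See Appendix II. ∎

The construction draws on Gaussian thresholding [18], projection [19] and iterative refinement [20]. A randomized threshold avoids a factor $\log s$, and the iteration needs no initial bound on $\mathbf a$. We can now state the main result.

**Theorem 3.3.** Let $c>0$, $0\le\varepsilon\le1$ and $0<\delta\le1/2$.

1. There is a mechanism of the form (3) on $\Theta_n$ that is $(\varepsilon,\delta)$-differentially private for $\mathrm{Adj}^c$ and satisfies
$$\mathbb E_\theta|v(t)|_2^2\le\kappa_q\,nc^2L^2\qquad\text{for all }\theta\in\Theta_n,\ t\ge0.\tag{4}$$
2. Every mechanism on $\Theta_n$ that is $(\varepsilon,\delta)$-differentially private for $\mathrm{Adj}^c$, or only for $\mathrm{Adj}^c_{\rm a}$, satisfies
$$\sup_{\theta\in\Theta_n}\mathcal D(\theta)\ge2^{-10}nc^2L^2 .$$

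If instead $\delta=0$, the supremum in part 2 is infinite for every $\varepsilon\ge0$.

*Proof.* See Appendix III. ∎

The bound (4) involves neither the horizon, nor the signal power, nor the pole locations. Given the substitute pair, the released signal again has a model in $\Theta_n$, so the receiver can process it with a Kalman filter of the same order. The substitute can also be published on its own.

**Corollary 3.4.** Let $c,\varepsilon,\delta$ be as in Theorem 3.3. Consider stable $q\times p$ transfer matrices of McMillan degree at most $n$, with adjacency $\|G-G'\|_2\le c$. There is an $(\varepsilon,\delta)$-differentially private release $\tilde G$ in the same class with $\mathbb E\|\tilde G-G\|_2^2\le\kappa pq\,nc^2L^2$.

*Proof.* Apply Lemma A.1 of Appendix I to each entry of $G-G'$. This gives the hypothesis of Lemma 3.2 with $s=\kappa pqn$. ∎

The mechanism of Theorem 3.3 uses square roots and is therefore noncausal. Whether real-time operation is possible depends on the adjacency relation.

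**Theorem 3.5.** Let $c>0$.

1. For $0\le\varepsilon\le1$ and $0<\delta\le1/2$, there is a causal mechanism on $\Theta_n$ that is $(\varepsilon,\delta)$-differentially private for $\mathrm{Adj}^c_{\rm a}$ and satisfies (4).
2. Let $\varepsilon\ge0$, $\delta<1$ and $d<\infty$. Every mechanism with look-ahead $d$ that is $(\varepsilon,\delta)$-differentially private for $\mathrm{Adj}^c$ on $\Theta_1$ has $\sup_{\theta\in\Theta_1}\mathcal D(\theta)=\infty$.

*Proof.* See Appendix IV. ∎

Both mechanisms above use $\theta$. Simply inserting an estimate into (3) does not preserve their guarantee, since any residual mismatch is visible in an infinite record. The next theorem masks this mismatch.

**Theorem 3.6.** Let $c,\varepsilon,\delta$ be as in Theorem 3.3. Let $\Theta\subset\Theta_n$ be generated by a known compact set of tuples $(A,B,C,D,m_u,\Sigma_u)$ satisfying the assumptions of Section II-B. On $\Theta$ there are model-free $(\varepsilon,\delta)$-differentially private mechanisms

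1. with finite look-ahead, for $\mathrm{Adj}^c$;
2. with no look-ahead, for $\mathrm{Adj}^c_{\rm a}$.

Both satisfy $\sup_{\theta\in\Theta}\mathcal D(\theta)\le\kappa_qnc^2L^2$. The look-ahead and the initial learning period may depend on $\Theta$, but $\kappa_q$ does not.

*Proof.* See Appendix V. ∎

**Remark 3.7.** The lower bound in Theorem 3.3 is proved on a finite set of models. Hence the order in Theorem 3.6 is also optimal among bounds that hold for every compact set. We have not optimized the constants or their dependence on $q$. The projection in Lemma 3.2 is a model reduction problem, and we make no claim about its computational cost.

## IV. Numerical Example

Take (1) with the values in [4]: $a=0.9$, $b=1$, $\bar m=20$, $m_0=1$ and $\Sigma_0=0.1$. For $N\ge1$ occupants, the output has mean $m=10(20+N)$ and minimum-phase factor $s\phi_{0.9}$, where $s^2=10N/19$. Consecutive occupancies are adjacent in both senses with $c=10.01$. For $(0,0.1)$ privacy up to time $t$, the condition in [4, Theorem 3.5] calls for a noise variance of about $5\times10^3\,t$ when $t$ is large.

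If $a$ is public, the models lie in a plane and (3) is elementary. Add independent $\mathcal N(0,c^2/(2\pi\delta^2))$ variables to $m$ and $s$ once, and release
$$y_v(t)=\tilde m+(\tilde s/s)(y(t)-m).$$
Two Gaussian vectors with covariance $\sigma^2I$ and means at distance $c$ are within $c/(\sqrt{2\pi}\sigma)$ in total variation. This mechanism is therefore $(0,\delta)$-private for all time. Its distortion is $c^2/(\pi\delta^2)$, which is below $3200$ for $\delta=0.1$.

If $a$ and $b$ are private, the models no longer lie in a finite-dimensional subspace. Theorem 3.5 shows that a causal mechanism for $\mathrm{Adj}^c_{\rm a}$ still achieves distortion $\kappa c^2/\delta^2$, uniformly over $a\in(0,1)$, $b\ne0$ and $N\ge1$.

## V. Conclusion

For stable Gaussian systems in steady state with nonsingular spectrum and a fixed number of outputs, permanent privacy of the input distribution and the parameters costs a distortion of order $nc^2L^2$ in the range $\varepsilon\le1$, $0<\delta\le1/2$. This order is attainable in real time under the adapted adjacency, but not under the ordinary one. Two questions remain open: the sharp dependence on $q$, and whether one causal model-free mechanism can serve all of $\Theta_n$ under the adapted adjacency.

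## Appendix I. Proof of Lemma 3.1

For a scalar function $f$, let $\|f\|_h$ be the sum of the absolute values of its Haar coefficients. We also use the Lorentz norm
$$\|f\|_{2,1}=\int_0^\infty|\{|f|>\lambda\}|^{1/2}\,d\lambda,$$
which satisfies the triangle inequality. Note that $\|h_I\|_{2,1}=1$.

The indicator of an interval $J$ has at most two nonzero Haar coefficients at each scale. Each is at most $\min(|I|^{1/2},|J||I|^{-1/2})$, so $\|1_J\|_h\le\kappa|J|^{1/2}$. If a real function $f$ is monotone and of constant sign on $J$, the sets $J\cap\{|f|>\lambda\}$ are intervals. Integrating over $\lambda$ gives
$$\|1_Jf\|_h\le\kappa\|1_Jf\|_{2,1}.\tag{5}$$
We first establish three technical lemmas.

**Lemma A.1.** If $R$ is rational of degree at most $N$, where $N\ge1$, and has no poles in $|z|\le1$, then $\|R\|_h\le\kappa\sqrt N\|R\|_2$.

*Proof.* Let $b$ be the Blaschke product whose zeros are the reflections in the unit circle of the poles of $R$, counted with multiplicity and including poles at infinity. Then $\deg b\le N$. The function $g(z)=b(z)\overline{R(1/\bar z)}$ is analytic on the closed disc, and $\|g\|_2=\|R\|_2$.

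Fix a smooth function $\Psi$ with $\Psi(w)=1/\bar w$ for $|w|\ge1/2$, and put $U=\Psi(b)\bar g$. Then $U=R$ on the circle. Its Wirtinger derivative is $\partial U=(\partial\Psi)(b)\,b'\bar g$, which vanishes outside the compact subset $E=\{|b|\le1/2\}$ of the open disc.

Let $dA$ denote area measure. By Green's formula, the Fourier coefficient of $R$ of index $k+1$ is $\pi^{-1}\int_E\bar\zeta^k\,\partial U\,dA$ for $k\ge0$. Summing gives
$$R(z)=R(0)+\frac1\pi\int_E\partial U(\zeta)\,k_\zeta(z)\,dA(\zeta),\qquad k_\zeta(z)=\frac z{1-\bar\zeta z}.$$

The map $k_\zeta$ sends the unit circle bijectively onto a circle. Its real and imaginary parts are therefore monotone and of constant sign on a bounded number of intervals covering $[0,2\pi)$. Also, $|k_\zeta|\le(1-|\zeta|)^{-1}$. Since $|1-re^{i\omega}|\ge|\omega|/\pi$ for $|\omega|\le\pi$, we have $|\{|k_\zeta|>\lambda\}|\le1/\lambda$. Thus (5) gives $\|k_\zeta\|_h\le\kappa(1-|\zeta|)^{-1/2}$. By the Cauchy–Schwarz inequality,
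$$\|R\|_h\le\|R\|_2+\kappa\Big(\int_E|b'g|^2(1-|\zeta|)\,dA\Big)^{1/2}\Big(\int_E\frac{dA}{(1-|\zeta|)^2}\Big)^{1/2}.$$

For analytic $f$, Taylor expansion gives $\int_{|\zeta|<1}|f'|^2(1-|\zeta|)\,dA\le\kappa\|f\|_2^2$. Since $b'g=(bg)'-bg'$ and $|b|\le1$, the first integral is at most $\kappa\|R\|_2^2$.

For the second, use $1-|b(re^{i\omega})|\le\int_r^1|b'(se^{i\omega})|\,ds$ and Hardy's inequality. With $b_k$ the Taylor coefficients of $b$,
$$\int_E\frac{dA}{(1-|\zeta|)^2}\le4\iint\frac{(1-|b|)^2}{(1-r)^2}\,dr\,d\omega\le16\iint|b'|^2\,dr\,d\omega\le32\pi\sum_kk|b_k|^2 .$$
By the area formula, the last sum equals $\deg b\le N$. ∎

**Lemma A.2.** Suppose $[0,2\pi)$ is divided into $N$ intervals, on each of which the real function $f$ is monotone and of constant sign. If $|f|\le|R|$, then $\|f\|_h\le\kappa(\sqrt N\|R\|_2+\|R\|_h)$.

*Proof.* Let $R_j$ be the function obtained by averaging $R$ over the dyadic intervals of measure $2^{-j}$, and let $R^\star=\sup_j|R_j|$. Doob's inequality gives $\|R^\star\|_2\le2\|R\|_2$.

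For an interval $J$ of the partition, choose $j$ with $2^{-j}\le|J|<2^{1-j}$. On $J$, the function $R_j$ takes at most three values, so $\|1_JR_j\|_{2,1}\le\sqrt3\|1_JR^\star\|_2$. Expanding $R-R_j$ in the Haar basis yields
$$\|1_JR\|_{2,1}\le\sqrt3\,\|1_JR^\star\|_2+\sum_{|I|\le|J|,\ |I\cap J|>0}|\langle R,h_I\rangle| .$$
Each $I$ appears for at most two intervals $J$. Summing over $J$ therefore gives at most $2\sqrt{3N}\|R\|_2+2\|R\|_h$. Now apply (5). ∎

For matrices $S,S'\succ0$, define
$$\chi(S,S')=\max_{Z=Z^*}\big\{2\operatorname{Tr}Z(S-S')-\operatorname{Tr}Z^2(S+S')\big\}.$$
The maximizer solves the nonsingular linear equation $Z(S+S')+(S+S')Z=2(S-S')$. Hence $\chi$ is a rational function of the entries, of degree at most $\kappa_q$. Comparisons of the following kind are classical for the Bures distance (cf. [21]).

**Lemma A.3.** If $S=FF^*$ and $S'=F'F'^*$, with $F,F'$ of the same size, then
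$$\tfrac12|S^{1/2}-S'^{1/2}|_F^2\le\chi(S,S')\le2|F-F'|_F^2 .$$

*Proof.* For Hermitian $Z$,
$$2\operatorname{Tr}Z(S-S')=2\operatorname{Re}\operatorname{Tr}Z(F+F')(F-F')^*\le\tfrac12|Z(F+F')|_F^2+2|F-F'|_F^2 .$$
The upper bound follows because $(F+F')(F+F')^*\preceq2(S+S')$.

For the lower bound, put $X=S^{1/2}-S'^{1/2}$ and $M=S^{1/2}+S'^{1/2}$. Then
$$2(S-S')=MX+XM,\qquad2(S+S')=M^2+X^2.$$
Take $Z=2\int_0^\infty e^{-tM}Xe^{-tM}dt$. It satisfies $ZM+MZ=2X$, and hence $\operatorname{Tr}Z(S-S')=|X|_F^2$. From $-M\preceq X\preceq M$ we get $-I\preceq Z\preceq I$, so $\operatorname{Tr}Z^2X^2\le|X|_F^2$. Furthermore,
$$4|X|_F^2=2\operatorname{Tr}Z^2M^2+2\operatorname{Tr}ZMZM\ge2\operatorname{Tr}Z^2M^2 .$$
Therefore $\operatorname{Tr}Z^2(S+S')\le\frac32|X|_F^2$, and $\chi\ge\frac12|X|_F^2$. ∎

We now prove Lemma 3.1. The means contribute at most $\sqrt q\,|m-m'|_2$ to the $\ell_1$ norm. For minimum-phase factors, each entry of $F-F'$ has degree at most $2n$, and Lemma A.1 gives the claim.

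For square roots, let $f$ be the real or imaginary part of an entry of $X=S^{1/2}-S'^{1/2}$. Along the circle, $\chi(S,S')$ is a bounded nonnegative rational function of degree at most $\kappa_qn$. By the Fejér–Riesz theorem, $2\chi=|R|^2$ for a rational $R$ of degree at most $\kappa_qn$ without poles in $|z|\le1$. Lemma A.3 gives
$$|f|\le|R|\le2|X|_F.$$

It remains to count the intervals in Lemma A.2. Let a dot denote $d/d\omega$. The matrix $P=S^{1/2}$ and its derivative are determined by
$$P\succ0,\qquad P^2=S,\qquad P\dot P+\dot PP=\dot S.$$
By the Tarski–Seidenberg theorem [22], the signs of $f$ and $\dot f$ are thus determined by the signs of finitely many real polynomials in the real and imaginary parts of $S,S',\dot S,\dot S'$. These polynomials depend only on $q$. Along the circle, each is rational of degree at most $\kappa_qn$, so it vanishes either identically or at no more than $\kappa_qn$ points.

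Lemmas A.2 and A.1 now give $\|f\|_h\le\kappa_q\sqrt n\|X\|_2$. Summing over the entries proves the first assertion.

Finally, driving both square roots by the same white noise gives $\overline{\mathcal W}\le|\mathbf a-\mathbf a'|_2$. Conversely, any jointly stationary coupling has a joint spectral density, because its two marginals have spectral densities. Let $F,F'$ be the two block rows of the square root of this joint density. The cost of the coupling is $|m-m'|_2^2+\|F-F'\|_2^2$, which is at least $|\mathbf a-\mathbf a'|_2^2/4$ by Lemma A.3. ∎

## Appendix II. Proof of Lemma 3.2

We begin with a single thresholding step.

**Lemma A.4.** For $c,\varepsilon,\delta$ as in Lemma 3.2, there is a randomized map $\mathcal T$ on $\ell_1$ that is $(\varepsilon,\delta)$-differentially private for pairs with $|x-x'|_2\le c$ and satisfies
$$\mathbb E|\mathcal T(x)-x|_2^2\le128\,cL\,|x|_1 .$$
Moreover, $\mathcal T(x)=0$ whenever $|x|_\infty\le8cL$.

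*Proof.* By scaling, assume $c=1$. Put $\tau=8L$ and $\ell=\varepsilon L$, and note that $L\ge1$. Let $\sigma=\tau$ if $\ell\le1$, and $\sigma=2\sqrt\ell/\varepsilon$ otherwise. In both cases $\sigma\le\tau$.

Let $\psi(r)$ equal $0$ for $|r|\le\tau$, equal $\pi/2$ for $|r|\ge2\tau$, and be affine in $|r|$ in between. Independently for each coordinate, draw $W_i=x_i+\sigma Z_i$ with $Z_i\sim\mathcal N(0,1)$, and a Bernoulli variable $\xi_i$ with mean $\sin^2\psi(x_i)$. Set
$$\mathcal T(x)_i=\xi_iW_i\,1\{|W_i|>3\tau\}.$$

If $|x_i|\le\tau$, the output is zero and the squared error is at most $\tau|x_i|$. Otherwise, the error is at most $3\tau+\sigma|Z_i|$, whose second moment is at most $16\tau^2\le16\tau|x_i|$. This proves the accuracy claims.

For privacy, let $|x-x'|_2\le1$. Let $P(x,x')$ be the output law when $W$ is drawn for $x$ and $\xi$ is drawn for $x'$. Only the finitely many coordinates with $\max(|x_i|,|x_i'|)>\tau$ matter.

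First compare $P(x,x)$ with $P(x,x')$. Put $\Delta_i=\psi(x_i)-\psi(x_i')$, so that $|\Delta|_2\le2/\tau$. The two laws of $\xi_i$ have Hellinger affinity $\cos\Delta_i$. Given $W$, the total variation between the outputs is therefore at most
$$\Big(1-\prod_{|W_i|>3\tau}\cos^2\Delta_i\Big)^{1/2}\le\Big(\sum_{|W_i|>3\tau}\Delta_i^2\Big)^{1/2}.$$
If $\Delta_i\ne0$, then $|x_i|\le2\tau+1\le5\tau/2$, so $\mathbb P(|W_i|>3\tau)\le e^{-\tau^2/(8\sigma^2)}$. By Jensen's inequality,
$$\mathrm{TV}\big(P(x,x),P(x,x')\big)\le\delta_1:=2\tau^{-1}e^{-\tau^2/(16\sigma^2)}.$$

Next, $P(x,x')$ and $P(x',x')$ arise from the same post-processing of a Gaussian mechanism. By [23, Theorem 8], they satisfy the $(\varepsilon,\delta_2)$ privacy inequality with
$$\delta_2=\Phi\Big(\frac1{2\sigma}-\varepsilon\sigma\Big)-e^\varepsilon\Phi\Big(-\frac1{2\sigma}-\varepsilon\sigma\Big)=\int_0^{1/\sigma}\Phi'\Big(\frac t2-\frac\varepsilon t\Big)dt\le\frac{e^{-\varepsilon^2\sigma^2/2}}\sigma .$$
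Here $\Phi$ is the standard normal distribution function, and the second equality follows by differentiating in $1/\sigma$.

If $\ell\le1$, then $e^\ell-1\le2\ell$ gives $L\ge1/(2\delta)$, which also holds at $\varepsilon=0$. Thus $\delta_1+\delta_2\le3/\tau\le\delta$. If $\ell>1$, then $\delta_1+\delta_2\le(\varepsilon/4+\varepsilon/2)e^{-\ell}\le\delta$. ∎

We now prove Lemma 3.2. Fix a dense sequence $\mathbf b_1,\mathbf b_2,\ldots$ in $\mathcal K$. Let $\Pi(w)$ be its first element within distance $\operatorname{dist}(w,\mathcal K)+c$ of $w$. Then $\Pi$ is measurable, $\Pi(\mathbf b_1)=\mathbf b_1$, and
$$|\Pi(w)-\mathbf a|_2\le2|w-\mathbf a|_2+c\qquad\text{for all }\mathbf a\in\mathcal K.\tag{6}$$

Let $\mathcal T_j$ be independent instances of Lemma A.4 with parameters $(2^{-j}\varepsilon,2^{-j}\delta)$. Note that $L(2^{-j}\varepsilon,2^{-j}\delta)=2^jL$. Choose any $j_0\ge1$ with $2^{j_0}cL\ge|\mathbf a-\mathbf b_1|_2$, and set
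$$\mathbf g_{j_0+1}=\mathbf b_1,\qquad\mathbf g_j=\Pi\big(\mathbf g_{j+1}+\mathcal T_j(\mathbf a-\mathbf g_{j+1})\big),\quad j=j_0,\ldots,1.$$
Release $\tilde{\mathbf a}=\mathbf g_1$.

Increasing $j_0$ only adds initial steps in which $\mathcal T_j$ returns zero and the iterate stays at $\mathbf b_1$. The law of $\tilde{\mathbf a}$ is therefore the same for all admissible $j_0$. For two adjacent inputs we may use a common $j_0$. Given the previous iterates, step $j$ is $(2^{-j}\varepsilon,2^{-j}\delta)$-private. Privacy parameters add under adaptive composition [1], so the release is $(\varepsilon,\delta)$-private.

For accuracy, let $r_j=(\mathbb E|\mathbf g_j-\mathbf a|_2^2)^{1/2}$. Since $\mathbf g_{j+1}\in\mathcal K$, we have $\mathbb E|\mathbf a-\mathbf g_{j+1}|_1\le\sqrt s\,r_{j+1}$. By (6) and Lemma A.4,
$$r_j\le2\big(128\cdot2^jcL\sqrt s\,r_{j+1}\big)^{1/2}+c\le\tfrac14r_{j+1}+512\cdot2^jcL\sqrt s+c .$$
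Iterating gives $r_1\le4^{-j_0}|\mathbf a-\mathbf b_1|_2+2048\,cL\sqrt s+4c/3$. Letting $j_0\to\infty$ completes the proof. ∎

## Appendix III. Proof of Theorem 3.3

*Upper bound.* Let $\mathcal K=\{\mathbf a(m,S^{1/2}):\theta\in\Theta_n\}$. By Lemma 3.1, we may apply Lemma 3.2 with $s=\kappa_qn$ and radius $2c$. This gives a pair $(\tilde m,\tilde F)$ that is private for $\mathrm{Adj}^c$.

Use (3) with $F=S^{1/2}$. Then $y_v=\tilde m+\tilde Fe$, where $e$ is standard white noise independent of $(\tilde m,\tilde F)$. The law of $e$ does not depend on $\theta$, so the whole released sequence is a post-processing of the private pair. Moreover, $v=\tilde m-m+(\tilde F-F)e$. Hence $\mathbb E|v(t)|_2^2=\mathbb E|\tilde{\mathbf a}-\mathbf a|_2^2$, which proves (4).

*Lower bound.* It suffices to treat $q=1$. For larger $q$, append independent standard white outputs and examine only the first released coordinate.

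Let $k\ge1$ be an integer such that
$$\delta\sum_{i=0}^{k-1}e^{i\varepsilon}\le\tfrac12 .\tag{7}$$
Put $\rho=kc$. We show that some model has $\mathcal D(\theta)\ge n\rho^2/64$.

Fix an integer $M>n+ne^{k\varepsilon}$, and let $\eta=1/(8n+8)$. The density $|\phi_a|^2$ concentrates at $\omega=0$ as $a\uparrow1$. We can therefore choose, successively, poles $a_1,\ldots,a_M$ and disjoint bands $\Omega_j=\{\omega_{j+1}<|\omega|\le\omega_j\}\subset[-\pi,\pi]$ with $\|1_{\Omega_j^c}\phi_{a_j}\|_2\le\eta$.

For each $w\in\{0,c,\ldots,kc\}^M$ with at most $n$ nonzero entries, consider the zero-mean model with factor
$$H_w=\eta\rho+\sum_jw_j\phi_{a_j}.$$
It has degree at most $n$. Its real part is positive on the closed disc, so it is minimum phase. Changing one entry of $w$ by $c$ gives a pair in $\mathrm{Adj}^c_{\rm a}$. Also,
$$\big|\,\|1_{\Omega_j}H_w\|_2-w_j\big|\le(n+1)\eta\rho=\rho/8 .$$

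For a record $f$ of length $T$, let $N_j(f)$ be $T^{-1/2}$ times the norm of its orthogonal projection onto the discrete Fourier frequencies in $\Omega_j$. These are seminorms, and $\sum_jN_j(f)^2\le|f|_2^2/T$. As $T\to\infty$, the mean of $N_j(y)^2$ tends to $\|1_{\Omega_j}H_w\|_2^2$ by Fejér's theorem. Its variance is at most $2\|H_w\|_\infty^4/T$. With probability tending to one, therefore, $|N_j(y)-w_j|\le\rho/4$ for all $j$.

Write $\mathbb P_J$ for the law under $w=\rho1_J$, where $J\subset\{1,\ldots,M\}$ has at most $n$ elements. Define
$$\hat J=\{j:N_j(y_v)>\rho/2\}.$$
On the event above, each $j\in\hat J\triangle J$ has $N_j(v)\ge\rho/4$. Suppose that all these finitely many models have distortion below $n\rho^2/64$. Then, for some large $T$,
$$\mathbb E_J\,\#(\hat J\triangle J)\le n/4\qquad\text{for every such }J.\tag{8}$$

Choose $J$ uniformly among the sets of size $n$, and then $j$ uniformly in $J$. By (8), the average of $\mathbb P_J(j\in\hat J)$ is at least $3/4$. Given $J\setminus\{j\}$, the index $j$ is uniform on the remaining $M-n+1$ indices. By (8) again, the average of $\mathbb P_{J\setminus\{j\}}(j\in\hat J)$ is at most $n/(4(M-n+1))$.

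The two models are joined by $k$ adjacent steps. Iterating the privacy inequality and averaging gives
$$\frac34\le\frac{e^{k\varepsilon}n}{4(M-n+1)}+\delta\sum_{i=0}^{k-1}e^{i\varepsilon}<\frac34,$$
a contradiction.

It remains to choose $k$. For $0<\delta\le1/2$, condition (7) holds for $k=1$. Since $\delta\int_0^Le^{\varepsilon s}ds=1$, it also holds whenever $k\le L/2$. Taking $k=\max(1,\lfloor L/2\rfloor)\ge L/4$ proves part 2. For $\delta=0$, every $k$ is admissible, so the worst-case distortion is infinite. ∎

## Appendix IV. Proof of Theorem 3.5

*Part 1.* Let $\mathcal K$ consist of all $\mathbf a(m,H)$ with $H$ a minimum-phase factor of a model in $\Theta_n$. Given $\theta$, put $F=HO$, where $O$ is a uniformly distributed orthogonal matrix. The law of $F$ does not depend on the choice of $H$. Apply Lemma 3.2 to $\mathbf a(m,F)$, and use (3). The filter $\tilde FF^{-1}$ is stable and causal.

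For a pair in $\mathrm{Adj}^c_{\rm a}$, choose $H,H'$ attaining the minimum in $\overline{\mathcal W}_{\rm a}$ and use the same $O$. For each value of $O$, the inputs to Lemma 3.2 are then within distance $c$. Privacy and (4) follow conditionally on $O$ as in Appendix III, and averaging over $O$ preserves both.

*Part 2.* Again we may take $q=1$. Suppose that $\mathcal D(\theta)\le\Lambda^2$ on $\Theta_1$. For $0<r<1$, put $\beta=c/(2\sqrt{1-r^2})$. For $\alpha>\beta$, consider the two models $y=H_\gamma e$ with
$$H_\gamma(z)=\alpha(1-rz)+\gamma(1+rz),\qquad\gamma\in\{0,\beta\}.$$
On the circle, $\operatorname{Re}[(1+rz)\overline{(1-rz)}]=1-r^2$. Hence, as $\alpha\to\infty$,
$$|H_\beta|-|H_0|\to\frac{\beta(1-r^2)}{|1-rz|}$$
uniformly. The limit has $L^2$ norm $c/2$. By Lemma 3.1, the pair belongs to $\mathrm{Adj}^c$ for large $\alpha$.

The observer computes
$$\zeta(t)=\sum_{k=0}^tr^ky_v(t-k),\qquad Q_T=\frac1{2\alpha}\Big(\frac1T\sum_{t=0}^{T-1}\zeta(t)^2-\alpha^2\Big).$$
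Up to an exponentially decaying transient, $\zeta=\alpha e+p+w$, where
$$p=\gamma\frac{1+rz}{1-rz}e,\qquad w(t)=\sum_{k=0}^tr^kv(t-k).$$
Since $\mathbb E[e(t)p(t)]=\gamma$, the ergodic theorem gives
$$Q_T-\gamma=\frac1T\sum_te(t)w(t)+\frac1{2\alpha T}\sum_t(p(t)+w(t))^2+o(1)\tag{9}$$
in $L^1$ as $T\to\infty$. The mean of the second term is asymptotically at most $(2\beta+\Lambda)^2/(2\alpha(1-r)^2)$. This is less than one for large $\alpha$.

In the first term, split $w(t)$ into the lags $k\le d$ and $k>d$. By the Cauchy–Schwarz inequality, the lags $k\le d$ contribute at most $(d+1)\Lambda+o(1)$ in $L^1$. For $k>d$, the variable $v(t-k)$ depends only on the seed and on $e(s)$, $s<t$. These lags therefore contribute an average of martingale differences, whose second moment is $O(1/T)$.

For large $\alpha$, and then large $T$, (9) gives $\mathbb E|Q_T-\gamma|\le(d+1)\Lambda+2$ under both models. The test $Q_T>\beta/2$ thus errs with probability at most $\nu=2((d+1)\Lambda+2)/\beta$ under each. Privacy requires $1-\nu\le e^\varepsilon\nu+\delta$. As $r\uparrow1$ we have $\nu\to0$, contradicting $\delta<1$. ∎

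## Appendix V. Proof of Theorem 3.6

In the first case, let $F=S^{1/2}$. In the second, let $F=HO$, where $H$ is the minimum-phase factor with $H(0)\succ0$, and $O$ is uniform orthogonal and part of the seed. Let $\mathcal P$ be the set of all resulting pairs $(m,F)$ with $\theta\in\Theta$.

Both $S^{1/2}$ and the normalized $H$ depend continuously on the system parameters in the supremum norm. For $H$, note that $\det(I-zA)H(z)$ is a polynomial of degree at most $n$ with bounded coefficients. Its limit points give minimum-phase factors by Hurwitz's theorem, and uniqueness then gives continuity. Thus $\mathcal P$ is compact. Compactness also gives $\rho<1$ such that $|A^k|_F=O(\rho^k)$ uniformly.

*Step 1: drawing the substitute.* Fix a small $\eta\le c/2$. The sample mean and each sample autocovariance converge in probability, uniformly on $\Theta$. By compactness, the mean and finitely many autocovariances determine $(m,F)$, given $O$, to any prescribed accuracy. For all large $k_0$, the first $2^{k_0}$ samples therefore give an estimate $(\hat m,\hat F)\in\mathcal P$ such that
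$$|\hat m-m|_2+\|\hat F-F\|_\infty\le\eta\tag{10}$$
with probability at least $1-\eta$.

Apply Lemma 3.2 on $\mathbf a(\mathcal P)$ to this estimate, with radius $3c$ and parameters $(\varepsilon,\delta/2)$. Denote the result by $(\tilde m,\tilde F)$, and put $\tilde S=\tilde F\tilde F^*$.

Let $K$ be the Fejér mean of degree $d$ of $\tilde F\hat F^{-1}$. By compactness, one value of $d$, independent of $k_0$, ensures $\|K-\tilde F\hat F^{-1}\|_\infty\le\eta$ for all pairs. The filter $K$ has look-ahead $d$, and it is causal in the second case. Under (10), $\|KF-\tilde F\|_\infty$ is at most a constant depending on $\Theta$ times $\eta$. For small $\eta$, this gives
$$\|KSK^*-\tilde S\|_\infty\le c^2/8.\tag{11}$$

*Step 2: the released signal.* For $k\ge k_0$, let $\hat m_k$ be the mean of the first $2^k$ samples. Let $\hat S_k$ be the trigonometric polynomial formed from their sample autocovariances up to lag $k^2$.

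Draw $\xi_k\in\mathbb R^q$ and a Hermitian trigonometric polynomial $\Xi_k$ of degree $k^2+2d$ with real coefficient matrices. All their free entries are independent and uniform on $[-2^{-k/4},2^{-k/4}]$. Put
$$V_k=\tilde S+c^2I+\Xi_k-K\hat S_kK^* .$$
If $\|V_k-c^2I\|_\infty\le c^2/2$, let $w_k$ be fresh zero-mean stationary Gaussian noise with spectral density $V_k$. Otherwise, let $w_k=0$. On block $k$, which consists of the times $2^k+k^2\le t<2^{k+1}$, release
$$y_v=\tilde m+\xi_k+K(y-\hat m_k)+w_k .$$
At all other times, release zero.

*Step 3: distortion.* The times outside the blocks have density zero. On block $k$,
$$v=(\tilde m-m)+(K-I)(y-m)+\xi_k+K(1)(m-\hat m_k)+w_k .$$
The third and fourth terms tend to zero in mean square, and $w_k$ has power at most $2qc^2$.

The pair $(\tilde m,K)$ is bounded and depends only on the seed and the first $2^{k_0}$ samples. The power of the first two terms therefore tends to $\mathbb E[|\tilde m-m|_2^2+\|KF-F\|_2^2]$. This differs from $\mathbb E[|\tilde m-\hat m|_2^2+\|\tilde F-\hat F\|_2^2]$ by at most a constant depending on $\Theta$ times $\eta$. For small $\eta$, Lemmas 3.1 and 3.2 give $\mathcal D(\theta)\le\kappa_qnc^2L^2$.

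*Step 4: privacy.* For the analysis, replace the initial estimate by $(m,F)$ whenever (10) fails. This changes the output law by at most $\eta$ in total variation. For adjacent models, couple the rotations as in Appendix IV. The two inputs to Lemma 3.2 are then always within $2c+2\eta\le3c$. Hence $(\tilde m,\tilde F)$ is $(\varepsilon,\delta/2)$-private.

Let $Q_k$ be the law, on block $k$, of a stationary Gaussian process with mean $\tilde m+\xi_k$ and spectral density $\tilde S+c^2I+\Xi_k$, averaged over $(\xi_k,\Xi_k)$. It depends only on $(\tilde m,\tilde F)$. We show that the true conditional law of block $k$ is close to $Q_k$. Below, implied constants may depend on $\Theta,c,d$, but not on $k$ or $k_0$.

Let $\mathcal G_k$ be the $\sigma$-algebra generated by the inputs before time $2^k+d$ and the randomness used before block $k$. It determines $\tilde m,\tilde F,K,\hat m_k,\hat S_k$ and all earlier blocks.

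Let $S_k$ be the Fourier truncation of $S$ at lag $k^2$. Let $\Delta_k$ be the sum of the absolute values of the entries of $K(1)(m-\hat m_k)$ and of the coefficients of $K(S_k-\hat S_k)K^*$. The process $y$ is Gaussian with uniformly exponentially decaying covariances, so each of the sample moments involved has mean absolute error $O(2^{-k/2})$. Hence
$$\mathbb E\Delta_k=O(k^22^{-k/2}).$$

Take $k_0$ so large that, for all $k\ge k_0$, we have $k^2>2d$ and both $\|\Xi_k\|_\infty$ and $\|K(S-S_k)K^*\|_\infty$ are at most $c^2/8$. The event $\{\Delta_k\le c^2/8\}$ belongs to $\mathcal G_k$ and fails with probability $O(k^22^{-k/2})$. On this event, (11) shows that $w_k$ has spectral density $V_k\succeq c^2I/2$. We make three replacements there.

First, replace the state $x(2^k+d)$ by an independent stationary copy. This shifts the block by a vector of expected norm $O(\rho^{k^2})$. Since $w_k$ has covariance at least $c^2I/2$, the expected cost in total variation is $O(\rho^{k^2})$. Given $\mathcal G_k,\xi_k,\Xi_k$, the block is now stationary Gaussian, with mean and spectral density
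$$\tilde m+\xi_k+K(1)(m-\hat m_k),\qquad\tilde S+c^2I+\Xi_k+K(S-\hat S_k)K^* .$$

Second, replace $S$ by $S_k$ in this density. The block covariance has dimension at most $q2^k$, is at least $c^2I/2$, and changes by $O(\rho^{k^2})$ in operator norm. The Gaussian Kullback–Leibler formula and Pinsker's inequality bound the cost by $O(2^{k/2}\rho^{k^2})$.

Third, delete the two remaining error terms. They form a $\mathcal G_k$-measurable translation of the uniform vector $(\xi_k,\Xi_k)$, so the cost is at most $2^{k/4}\Delta_k$. The resulting law is $Q_k$. Altogether,
$$\mathbb E\,\mathrm{TV}\big(\operatorname{Law}(\text{block }k\mid\mathcal G_k),\,Q_k\big)=O(k^22^{-k/4}).$$

Choose $k_0$ so that these bounds sum to at most $\eta$. Replacing the blocks one at a time shows that every finite initial part of the output, and hence the whole output, is within $\eta$ of a sequence whose blocks are drawn independently from the laws $Q_k$ given $(\tilde m,\tilde F)$. That sequence is a post-processing of $(\tilde m,\tilde F)$.

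The original mechanism is thus within $2\eta$ in total variation of an $(\varepsilon,\delta/2)$-private one, under every model in $\Theta$. It is $(\varepsilon,\delta)$-private once $2\eta(1+e^\varepsilon)\le\delta/2$. ∎
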